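\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CA}{\mathcal A}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\Hgrid}{\CH_{\mathrm{grid}}}
\newcommand{\Hotp}{\CH_{\mathrm{otp}}}
\newcommand{\Hbin}{\CH_{\mathrm{bin}}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Local Regularizers Cannot Tell Rows from Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet[COLT 2025]{jafar} that some learnable classification problem is transductively learned by no local regularizer. Our hypotheses are the rows and columns of a grid. Withholding a cell from its row or from its column leaves the same two hypotheses consistent with the data, but calls for opposite predictions. This forces error $1/2$, where the original argument gave $1/4$. We also give a short proof for the original one-time-pad class. Finally, the grid can be realized with only two labels, and it separates the PAC and transductive models for local regularization.
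\end{abstract}

\section{Introduction}

Learning theory seeks simple rules that succeed on every learnable problem. For PAC learning with two labels, empirical risk minimization is such a rule \citep{blumer}. With arbitrarily many labels it is not, and adding a regularizer does not repair it: \citet{ds} showed that a learner may need to output functions outside the hypothesis class.

\emph{Local regularization} gets around this obstacle by ranking the hypotheses separately at each test point and following the best-ranked one that fits the data. \citet{regularization} showed that such rankings suffice for multiclass learning when they may depend on the unlabeled sample, and \citet{open} asked whether they can be fixed in advance.

\citet{jafar} proved that in the transductive model they cannot. Their counterexample is a class $\Hotp$ modeled on the one-time pad. The lower bound couples four random instances whose requirements on the ranking form a cycle, and then verifies that the test point is conditionally uniform in each. Learnability is derived from the DS-dimension characterization of \citet{brukhim}. Later, \citet{hou} and \citet{principles} independently gave counterexamples in the PAC model, which are also transductive counterexamples by the leave-one-out argument. Hou's proof, for instance, computes the probability that a competing hypothesis survives a random sample, expresses the risk as a weighted count of inversions, and bounds that count using the cyclic triangles of a random tournament.

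We show that the transductive theorem needs only the following observation. A local regularizer sees the training set through the set of hypotheses that fit it, so it cannot distinguish two training sets that are fit by the same hypotheses. In Section~\ref{sec:grid} we exhibit a class in which every cell of a grid gives two such training sets, one along its row and one along its column, with opposite correct answers. The lower bound follows by counting cells. The class is learnable because three examples determine all the labels of an instance (Section~\ref{sec:learnable}). Neither part relies on an outside result. We keep from \citet{jafar} the plan of setting constant-label instances against one another; the new ingredient is the grid, in which two instances are already in conflict.

Since the original theorem names the class $\Hotp$, we prove that statement too, with its constant $1/4$ (Section~\ref{sec:otp}). There we use the same quadruples of hypotheses as \citet{jafar}, but a fixed pairing of the coordinates replaces the coupling, and one extremal choice replaces the four cases. Section~\ref{sec:pac} records a by-product, not needed for either proof: the grid yields the PAC/transductive separation whose possibility they raised.

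\section{Preliminaries}

\subsection{Notation}

We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The $x$th bit of a binary string $A$ is $A(x)$, and $\oplus$ is bitwise XOR.

\subsection{Learning Theory}

Fix a \defn{hypothesis class} $\CH\subseteq\CY^\CX$. A \defn{training set} $T$ is a finite sequence of examples $(x,y)\in\CX\times\CY$. Its \defn{version space} $V(T)$ is the set of $h\in\CH$ that are \defn{consistent} with it, meaning $h(x)=y$ for each of its examples. A \defn{learner} $\CA$ maps training sets to functions $\CX\to\CY$.

\begin{definition}
An \defn{instance} of size $m$ consists of points $S=(x_1,\dots,x_m)$ and a target $h^*\in\CH$. Let $T_{-k}=(x_i,h^*(x_i))_{i\ne k}$. The \defn{transductive error} of $\CA$ on $(S,h^*)$ is the fraction of $k\in[m]$ for which $\CA(T_{-k})(x_k)\ne h^*(x_k)$. We call $\CA$ a \defn{transductive learner} for $\CH$ if its worst error on instances of size $m$ tends to $0$ as $m\to\infty$.
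\end{definition}

A \defn{PAC learner} is trained on $m$ i.i.d.\ points labeled by some $h^*\in\CH$. Its \defn{risk}, the probability of mislabeling a fresh point, must be at most $\varepsilon$ with probability at least $1-\delta$ once $m$ exceeds a threshold depending only on $\varepsilon$ and $\delta$. All domains and classes in this paper are countable.

\subsection{Local Regularization}

\begin{definition}[\citealp{open}]
A \defn{local regularizer} is a map $\psi\colon\CH\times\CX\to\R_{\ge0}$. It \defn{induces} a learner $\CA$ if, whenever $\psi(\cdot,x)$ attains a minimum on $V(T)$, we have $\CA(T)(x)=h(x)$ for some minimizer $h$. It \defn{learns} $\CH$ in a given model if every learner it induces does.
\end{definition}

To defeat $\psi$, then, it is enough to defeat one induced learner. Like \citet{hou}, we break ties by a fixed enumeration of $\CH$. Write $g\prec_x h$ if $\psi(g,x)<\psi(h,x)$, or if the two scores are equal and $g$ is listed before $h$. Let $\CA_\psi$ be the induced learner that predicts at $x$ with the $\prec_x$-first member of $V(T)$, and with a fixed label if there is no first member. Its prediction depends only on $V(T)$ and $x$.

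\section{Two-Candidate Classes}\label{sec:learnable}

One condition gives learnability for both the grid and the one-time pad.

\begin{definition}
$\CH$ is a \defn{two-candidate class} if any two examples with different labels are jointly consistent with at most two of its hypotheses.
\end{definition}

The learner below is the one \citet{hou} uses for tournaments. Its analysis is the usual leave-one-out argument for compression schemes \citep[see, e.g.,][]{bousquet}.

\begin{proposition}\label{prop:learn}
A two-candidate class has a learner with transductive error at most $3/m$ on every instance of size $m$. This learner is also a PAC learner.
\end{proposition}

\begin{proof}
If all training labels are equal, predict that label. Otherwise, predict with any consistent hypothesis.

Consider an instance $(S,h^*)$ of size $m\ge2$. If $h^*$ is constant on $S$, the learner makes no mistake. Otherwise, mark two entries of $S$ with different labels. At most one hypothesis besides $h^*$ is consistent with both. If there is one and it disagrees with $h^*$ somewhere on $S$, mark one such entry as well. When an unmarked entry is withheld, the learner sees two labels, and every consistent hypothesis agrees with $h^*$ on all of $S$. So mistakes occur only at the marked entries, of which there are at most three.

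Applied to $m+1$ i.i.d.\ points, this bound shows by symmetry that the expected risk after $m$ examples is at most $3/(m+1)$. By Markov's inequality, $m\ge3/(\varepsilon\delta)$ examples suffice for PAC learning.
\end{proof}

\section{Failure of Local Regularization in the Transductive Model}

\subsection{Rows and Columns}\label{sec:grid}

A row hypothesis is positive on a single row, and a column hypothesis is negative on a single column. The magnitude of the label records the size of the grid.

\begin{definition}
Let $\CX=\N^2$ and $\CY=\Z$. The class $\Hgrid$ consists of the functions
\[
r_{n,i}(a,b)=\begin{cases}+n & a=i,\\ -n & a\ne i,\end{cases}
\qquad\qquad
c_{n,j}(a,b)=\begin{cases}-n & b=j,\\ +n & b\ne j,\end{cases}
\]
for all $n\in\N$ and $i,j\in[n]$. We call $n$ the \defn{scale} of the hypothesis.
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{c@{\qquad}c@{\qquad\qquad}c@{\qquad}c}
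\begin{bmatrix}-&-&-&-\\ +&+&+&+\\ -&-&-&-\\ -&-&-&-\end{bmatrix} &
\begin{bmatrix}+&+&-&+\\ +&+&-&+\\ +&+&-&+\\ +&+&-&+\end{bmatrix} &
\begin{bmatrix}\cdot&\cdot&\cdot&\cdot\\ +&+&?&+\\ \cdot&\cdot&\cdot&\cdot\\ \cdot&\cdot&\cdot&\cdot\end{bmatrix} &
\begin{bmatrix}\cdot&\cdot&-&\cdot\\ \cdot&\cdot&?&\cdot\\ \cdot&\cdot&-&\cdot\\ \cdot&\cdot&-&\cdot\end{bmatrix}\\
r_{4,2} & c_{4,3} & \text{row instance} & \text{column instance}
\end{array}
\]
\caption{Each training set on the right is consistent with exactly the two hypotheses on the left. The withheld label is $+$ in the row instance and $-$ in the column instance.}\label{fig:grid}
\end{figure}

\begin{theorem}\label{thm:grid}
$\Hgrid$ is learnable in the transductive and PAC models, but no local regularizer learns it transductively. Indeed, for every $\psi$ and every $n\ge2$, the learner $\CA_\psi$ has error at least $1/2$ on some instance of size $n$.
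\end{theorem}

\begin{proof}
Two differently labeled examples that are consistent with a hypothesis have the form $((a,b),+n)$ and $((a',b'),-n)$. That hypothesis can only be $r_{n,a}$ or $c_{n,b'}$, so Proposition~\ref{prop:learn} gives learnability.

For the lower bound, consider the $2n$ instances
\[
\big(\{i\}\times[n],\ r_{n,i}\big)\quad\text{and}\quad\big([n]\times\{j\},\ c_{n,j}\big),\qquad i,j\in[n].
\]
Withhold the cell $(i,j)$ from its row instance, as in Figure~\ref{fig:grid}. The remaining labels, all $+n$, rule out every other scale, every other row, and every column except $j$. So the version space is $\{r_{n,i},c_{n,j}\}$. Now withhold $(i,j)$ from its column instance. The remaining labels, all $-n$, rule out every other scale, every other column, and every row except $i$. The version space is again $\{r_{n,i},c_{n,j}\}$.

Hence $\CA_\psi$ makes the same prediction in both cases, although the correct labels are $+n$ and $-n$. Each of the $n^2$ cells therefore causes a mistake, and one of the $2n$ instances has at least $n/2$ mistakes.
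\end{proof}

The proof never uses the ranking itself. It applies to every learner whose prediction is a function of the version space and the test point.

\subsection{The One-Time Pad}\label{sec:otp}

We now treat the class for which the theorem was first stated.

\begin{definition}[\citealp{jafar}]
Let $A,B\in\{0,1\}^{2n}$ differ in exactly $n$ positions. Define $h_{A,B}$ on $[2n]$ by
\[
h_{A,B}(x)=\begin{cases}(0,A) & A(x)=B(x),\\ (1,B) & A(x)\ne B(x),\end{cases}
\]
and extend it to $\N$ with period $2n$. The class $\Hotp$ consists of these functions, for all $n\in\N$.
\end{definition}

The two labels of $h_{A,B}$ split $[2n]$ into two \defn{halves} of size $n$. No other hypothesis agrees with $h_{A,B}$ on an entire half, because the label there gives one of the two strings and the half then gives $A\oplus B$.

\begin{theorem}\label{thm:otp}
$\Hotp$ is learnable in the transductive and PAC models, but no local regularizer learns it transductively. Indeed, for every $\psi$ and every $n\ge2$, the learner $\CA_\psi$ has error at least $1/4$ on some instance of size $n$.
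\end{theorem}

\begin{proof}
Two different labels reveal both strings, so Proposition~\ref{prop:learn} gives learnability.

Split $[2n]$ into $n$ fixed pairs. Let $\CF$ be the finite, non-empty set of hypotheses with strings of length $2n$ whose halves separate every pair. Say that $h\in\CF$ \emph{fails} at $x\in[2n]$ if $\CA_\psi$ mispredicts $h(x)$ when trained on the rest of the half containing $x$, labeled by $h$. Only $h$ is correct on the entire half, so $h$ fails at $x$ as soon as some $g\prec_x h$ is consistent with this training set.

Fix $x$, and let $x'$ be its partner. Flipping bits $x$ and $x'$ of $A$ makes these two points trade halves and moves no other point. The same is true for $B$. These two commuting flips thus partition $\CF$ into orbits of size four. Let $h$ be the $\prec_x$-last member of an orbit, and obtain $g$ from $h$ by applying the flip to the string that is \emph{not} displayed in $h(x)$. Then $g\prec_x h$. The displayed string is unchanged and $x'$ lies in the other half of $h$, so $g$ agrees with $h$ on the rest of the half containing $x$. Hence $h$ fails at $x$.

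At every $x$, then, at least a quarter of $\CF$ fails. So some $h\in\CF$ fails on at least a quarter of $[2n]$, and therefore on at least a quarter of one of its halves. That half, with target $h$, is the required instance.
\end{proof}

\section{A Separation from the PAC Model}\label{sec:pac}

Theorem~\ref{thm:grid} uses large labels only to rule out other scales. A checkerboard does the same job with two labels. We use two classical facts about a countable binary class of VC dimension $d<\infty$: some learner has transductive error at most $d/m$ on instances of size $m$ \citep{hlw}, and any learner that outputs a consistent member of the class is a PAC learner \citep{blumer}.

\begin{corollary}\label{cor:binary}
There is a binary class $\Hbin$ of VC dimension at most $3$, hence learnable in both models, that some local regularizer learns in the PAC model and none learns in the transductive model.
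\end{corollary}

\begin{proof}
Let the domain be the disjoint union of the boards $[n]^2$ for $n\ge4$. For each $h\in\Hgrid$ of scale $n\ge4$, put in $\Hbin$ the function that equals $h/n$ on board $n$ and equals the checkerboard $(a,b)\mapsto(-1)^{a+b}$ on every other board.

Place the instances of Theorem~\ref{thm:grid} on board $n$. A row or column with one cell removed still contains both checkerboard colors, so its constant labels rule out every other scale. The version spaces are therefore as before, and so is the lower bound of $1/2$.

No hypothesis departs from the checkerboard on two boards, so a shattered set lies in one board. On four cells of a board, the row hypotheses of that scale give at most five patterns, the column hypotheses at most five, and all other scales one. Since $11<16$, the VC dimension is at most $3$. Finally, let $\psi(h,x)$ be the position of $h$ in an enumeration of $\Hbin$. Every induced learner outputs the first consistent hypothesis, and so is a PAC learner.
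\end{proof}

In particular, our example does not replace those of \citet{hou} and \citet{principles} for the PAC version of the problem.

\section{Conclusion}

Local regularizers fail in the transductive model for an elementary reason: the version space can discard information that the learner needs. Rows and columns of a grid show this already with two labels and VC dimension at most three. We leave open whether a binary class of VC dimension two can do the same.

\begin{thebibliography}{10}

\bibitem[Asilis et~al.(2024a)]{regularization}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng.
Regularization and optimal multiclass learning.
In \emph{COLT}, PMLR 247:260--310, 2024a.

\bibitem[Asilis et~al.(2024b)]{open}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng.
Open problem: Can local regularization learn all multiclass problems?
In \emph{COLT}, PMLR 247:5301--5305, 2024b.

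\bibitem[Asilis et~al.(2026)]{principles}
J.~Asilis, S.~Dughmi, V.~Sharan, A.~Sun, S.-H. Teng, and C.~Wang.
Algorithmic principles for multiclass learning are hard to come by: Limits of regularization and proper learning.
arXiv:2608.26516, 2026.

\bibitem[Blumer et~al.(1989)]{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[Bousquet et~al.(2020)]{bousquet}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound.
In \emph{COLT}, 2020.

\bibitem[Brukhim et~al.(2022)]{brukhim}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff.
A characterization of multiclass learnability.
In \emph{FOCS}, pages 943--955, 2022.

\bibitem[Daniely and Shalev-Shwartz(2014)]{ds}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
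In \emph{COLT}, PMLR 35:287--316, 2014.

\bibitem[Haussler et~al.(1994)]{hlw}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem[Hou(2026)]{hou}
E.~Hou.
Local regularization does not characterize multiclass PAC learnability.
arXiv:2607.23449, 2026.

\bibitem[Jafar et~al.(2025)]{jafar}
S.~Jafar, J.~Asilis, and S.~Dughmi.
Local regularizers are not transductive learners.
In \emph{COLT}, PMLR 291:2942--2957, 2025. arXiv:2502.07187.

\end{thebibliography}

\end{document}
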